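# When Fixed Tolls Are Optimal for Multitype Mixed Autonomous Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When vehicle types congest roads differently, a toll that supports the optimal routing may also support worse equilibria. Tolls that make every equilibrium optimal are known for affine latencies. We determine how far this extends when each road's latency is a smooth, increasing, unbounded function of a weighted sum of its flows. On a network that offers any choice of route, fixed type-specific tolls are optimal for all weights, latency scales and demands in exactly two cases. Either the latency is concave, or its reciprocal is convex and the network is a *corridor*, in which each trip crosses a fixed sequence of bundles of parallel roads.

We then bound the loss in the remaining cases, independently of the number of types and of how much they differ. On corridors, fixed tolls keep every equilibrium within the optimal cost of $3/2$ times the demand, and $3/2$ is best possible. For polynomial latencies of degree $\sigma$ with nonnegative coefficients, their worst-case cost ratio on corridors is $(1+o(1))\,\sigma/(2\ln\sigma)$, and it is at most $1.7$ for $\sigma=4$. Over networks whose minimal cuts have at most $w$ roads, the corresponding worst-case factors are exactly $w$ and, for fixed $\sigma$, $\Theta(w^{\sigma-1})$.

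## I. INTRODUCTION

Human-driven cars, trucks and automated vehicles keep different headways, and the differences vary from road to road. Such traffic can have many equilibria with very different total delays. A planner cannot choose among them, and so needs tolls under which all of them are good.

Lazar and Pedarsani [1] found such tolls for parallel roads with affine latencies. They showed that some optimal routing is *acyclic*, meaning that the graph joining each vehicle type to the roads it uses is a forest. They then made that routing the only equilibrium. They left two extensions open: other networks and other latency functions. They later treated all networks in the affine case [2]. However, the affine model comes from setting the exponent of the Bureau of Public Roads (BPR) function to one, and the customary exponent is four.

This paper answers the two questions together. Its starting point is that acyclicity cannot be avoided: every choice of fixed tolls has an acyclic equilibrium. The contributions are the following.

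1. On parallel roads, the best cost that fixed tolls can guarantee equals the cost of the best acyclic routing (Theorem 1).
2. For smooth unbounded latency shapes, we classify the networks and shapes for which fixed tolls are always optimal (Theorems 2 and 3). The new positive case is a corridor on which speed is convex in load. It includes all monomial and exponential latencies. The same argument covers parallel BPR lanes with a common free-flow time.
3. We bound the loss on corridors (Theorem 4) and on general networks (Theorem 5), and give matching examples. The bounds allow any number of types and any headways.

**Previous Work.** Marginal cost tolls are optimal for one vehicle type [3], and for several types under a convexity assumption on the social cost [4]. Netter [5] observed that they can fail with several types. Mehr and Horowitz [6] proved them optimal for two types and BPR latencies when the ratio of the two headways is the same on every road. For arbitrary headways, the optimality results we know of are for affine latencies [1], [2], [7].

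Without tolls, the inefficiency of equilibria is unbounded as the headways grow apart [8]. Comparing an equilibrium with the optimum for a larger demand is due to Roughgarden and Tardos [9], who obtained the factor $2$ for one type and no tolls.

Several of our tools are borrowed. Theorem 1(b) is the enforcement result of [1], with the small toll differences of [2]. We reprove it because it was stated for affine latencies. Lemma 1 applies the variational inequality argument of [2] to an affine upper bound. The perturbation in Theorem 1(a) resembles the genericity arguments of Milchtaich [10]. The last step of Theorem 2 is a known fact about acyclic allocations in fair division [11, Lemma 2.5]. The reduction to one cycle per component in Theorem 4 comes from scheduling theory [12], where rounding against both cost and capacity is also classical [13].

## II. MODEL

A *network* is a finite directed multigraph with roads $i\in[n]$ and a set of origin–destination (OD) pairs. A *route* is a simple path joining an OD pair, and every pair has at least one. A *bundle* is the set of all roads with a given tail and head. A network of *parallel roads* is a single bundle.

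There are $m$ vehicle types. Type $j\in[m]$ has one of the OD pairs and a demand $\bar f^j>0$. A *routing* $f$ divides each type's demand among its routes. Write $f_i^j$ for the resulting flow of type $j$ on road $i$, and $f_i=(f_i^j)_j$. The *volume* and *load* of road $i$ are
$$x_i(f)=\sum_j f_i^j,\qquad y_i(f)=\sum_j a_i^jf_i^j ,$$
where the weight $a_i^j>0$ measures the space that type $j$ occupies there.

**Assumption 1.** Road $i$ has latency $\ell_i(f_i)=t_i\,\varphi_i(y_i(f))$. Here $t_i>0$, and the *shape* $\varphi_i:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing.

The BPR shape is $1+y^\sigma$. The social cost is
$$J(f)=\sum_i x_i(f)\,\ell_i(f_i).$$
Its minimum is $J^*$. Its minimum after all demands are multiplied by $\alpha$ is $J^*(\alpha)$.

*Fixed tolls* are constants $\tau_i^j$. Type $j$ experiences cost $\ell_i(f_i)+\tau_i^j$ on road $i$, and costs add along routes.

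**Definition 1.** A routing is an *equilibrium* if each type uses only its cheapest routes. The *guarantee of fixed tolls* is
$$V=\inf_\tau\ \max\{J(f): f\text{ is an equilibrium under }\tau\}.$$
Fixed tolls are *optimal* if, for some $\tau$, every equilibrium has cost $J^*$.

Equilibria exist because costs are continuous [14]. All our upper bounds on $V$ are attained by nonnegative tolls, and our lower bounds also allow subsidies. Latencies are bounded over the set of routings, so a large enough toll *bans* a type from a road, provided the type keeps an unbanned route.

**Definition 2.** The bipartite graph $G(f)$ joins each type to the routes on which it has positive flow. The routing $f$ is *acyclic* if $G(f)$ is a forest.

On parallel roads this is the graph of [1]. The acyclic routings form a compact set, since they are a finite union of faces of the polytope of routings.

**Definition 3.** A network is a *corridor* if, for each OD pair, all routes visit the same sequence of nodes. The *width* of a network is the largest size of an inclusion-minimal set of roads that meets every route of some OD pair.

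A multilane highway with several entrances and exits, where drivers choose a lane on each segment, is a corridor. In a corridor the demand of each type on each bundle is fixed. Hence $J^*(\alpha)$ is a sum over bundles, and every equilibrium restricts to an equilibrium on each bundle. Tolls for a corridor can therefore be designed one bundle at a time.

## III. TOLLING

We first reduce toll design on parallel roads to a question about acyclic routings. We then find when nothing is lost, and bound the loss otherwise.

**Theorem 1.**

(a) *On every network, every choice of fixed tolls has an acyclic equilibrium.*

(b) *On parallel roads, let $g$ be acyclic, let $\mu\ge\max_i\ell_i(g_i)$ and let $\varepsilon>0$. Then $g$ is the only equilibrium under*
$$\tau_i^j=\mu-\ell_i(g_i)+\varepsilon\,\mathbf 1[g_i^j=0].\tag{1}$$

*Thus $V\ge\min\{J(f):f\text{ acyclic}\}$ on every network, with equality on parallel roads.*

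*Proof.* (a) Suppose an equilibrium has a cycle in which type $j_k$ uses routes $P_k$ and $P_{k+1}$, for $k=1,\dots,r$, with $P_{r+1}=P_1$. Each of these types is indifferent between its two routes. When the $r$ equalities are added, the latencies cancel and leave
$$\sum_{k=1}^r\Big(\sum_{i\in P_k}\tau_i^{j_k}-\sum_{i\in P_{k+1}}\tau_i^{j_k}\Big)=0 .$$
This equation in $\tau$ is nontrivial, because the types are distinct and $P_k\ne P_{k+1}$. So for tolls outside finitely many hyperplanes, all equilibria are acyclic.

Approximate any given $\tau$ by such tolls, and take a convergent subsequence of their equilibria. The limit is acyclic, and by continuity it is an equilibrium under $\tau$.

(b) Let $f$ be an equilibrium and put $\delta_i=\ell_i(f_i)-\ell_i(g_i)$. Type $j$ experiences cost $\mu+\delta_i+\varepsilon\mathbf 1[g_i^j=0]$ on road $i$. Call an edge of $G(g)$ *raised* if $f_i^j>g_i^j$ and *lowered* if $f_i^j<g_i^j$. No nonempty set $S$ of roads can have the following property.

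$(\ast)$ Every road in $S$ has a raised edge, and every type with a raised edge to $S$ has a lowered edge to $S$.

Otherwise we could walk forever along alternately raised and lowered edges. Such a walk never backtracks, which is impossible in a finite forest. The same holds with "raised" and "lowered" exchanged.

Suppose $\max_i\delta_i>0$, and let $S$ be the set of maximizers. If $f_i^j>0$ for some $i\in S$, compare road $i$ with the roads that $j$ uses in $g$. The equilibrium condition forces all those roads to lie in $S$, and forces $g_i^j>0$. Each road in $S$ has some $f_i^j>g_i^j$ by monotonicity, so it has a raised edge. By conservation of flow, a type with a raised edge to $S$ has a lowered edge, and that edge must lead to $S$. This is $(\ast)$, a contradiction.

Suppose $\min_i\delta_i<0$, and let $S$ be the set of minimizers. A type adjacent to $S$ in $G(g)$ can obtain cost $\mu+\min_i\delta_i$. In $f$ it therefore uses only edges of $G(g)$ that lead to $S$. Every road in $S$ has a lowered edge, and conservation gives the exchanged form of $(\ast)$, again a contradiction.

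Hence $\delta=0$, and $f$ uses only edges of $G(g)$. By strict monotonicity and conservation, $S=\{i:f_i\ne g_i\}$ satisfies $(\ast)$. So it is empty and $f=g$. ∎

On parallel roads, a *shift* is a vector $d$ supported on edges of $G(f)$ with $\sum_i d_i^j=0$ for every $j$. A nonzero shift has a negative entry. To *follow* it is to move from $f$ in direction $d$ until a positive flow first reaches zero. This deletes an edge and creates none. The shifts supported on a cycle with $r$ roads form a space of dimension $r$, with one parameter for each type.

The shift used in [1] preserves every volume. For nonlinear latencies it can raise the cost in both directions. We preserve a different quantity, taken from a level set of each road's cost.

**Theorem 2.** *On parallel roads, let $g$ be a routing and $c$ a constant. Suppose that on every road used by $g$ we have $\ell_i(g_i)>c$, and that $1/(\ell_i-c)$ is convex on the set where $\ell_i>c$. Then some acyclic routing $f$ has $J(f)\le J(g)$.*

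*Proof.* Fix a road $i$ used by $g$. Let $z$ range over nonnegative flow vectors of the types present in $g_i$, and write $|z|=\sum_jz^j$. Put $C_i(z)=|z|(\ell_i(z)-c)$ and $\kappa=C_i(g_i)>0$. The set
$$Z=\{z:C_i(z)>\kappa\}=\Big\{z:\ \ell_i(z)>c,\ \ |z|>\frac{\kappa}{\ell_i(z)-c}\Big\}$$
is convex. It excludes $g_i$ but contains $g_i$ plus any unit coordinate vector. Separation gives $v_i\ne0$ with $v_i\cdot z\ge v_i\cdot g_i$ on $Z$. It follows that $v_i\ge0$ and $v_i\cdot g_i>0$.

If $z\in Z$, then $\lambda z\in Z$ for some $\lambda\in(0,1)$, so $v_i\cdot z>v_i\cdot g_i$. Therefore
$$v_i\cdot z\le v_i\cdot g_i\quad\Longrightarrow\quad C_i(z)\le C_i(g_i).\tag{2}$$

Consider the routings $f$ with $G(f)\subseteq G(g)$ and $v_i\cdot f_i\le v_i\cdot g_i$ on all roads used by $g$. Choose one with the fewest edges, and suppose it has a cycle with $r$ roads. Some nonzero shift $d$ on the cycle has $v_i\cdot d_i=0$ on $r-1$ of these roads. Choose its sign so that $v_i\cdot d_i\le0$ on the last. Following $d$ contradicts minimality, so $f$ is acyclic.

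Summing (2) over the roads gives $J(f)-c\sum_j\bar f^j\le J(g)-c\sum_j\bar f^j$. ∎

With $c=0$, the hypothesis says that speed is convex in load. Other values of $c$ give exact results for BPR roads.

**Corollary 1.** *Consider parallel roads with $\ell_i=t_i(1+y_i^{\sigma_i})$ and $\sigma_i\ge1$. Fixed tolls are optimal if, in some optimal routing, the latency of every used road exceeds the largest free-flow time $t_i$ of a used road. This holds at all demands if the $t_i$ are equal. For any given roads and weights, it holds once the total demand is large enough.*

*Proof.* Let $c$ be that largest free-flow time. On a used road, $\psi(y)=t_iy^{\sigma_i}-(c-t_i)$ satisfies $\psi\psi''\le2(\psi')^2$ wherever $\psi>0$. So $1/\psi$ is convex there, and Theorems 2 and 1(b) apply.

As total demand grows, the latency of the road with the largest volume tends to infinity. At an optimum, a type using that road has at least this marginal social cost on every road. Marginal social costs are bounded at bounded loads, so all loads tend to infinity. ∎

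For general networks we use tolls computed from affine upper bounds.

**Lemma 1.** *Let $g$ be a routing, and for each road used by $g$ let $\hat\varphi_i$ be affine with slope $k_i\ge0$. Levy $\tau_i^j=x_i(g)t_ik_ia_i^j$ on these roads and zero on the others. Pairs $(i,j)$ with $g_i^j=0$ may also be banned. If an equilibrium $f$ has $\varphi_i(y_i(f))\le\hat\varphi_i(y_i(f))$ on every road used by $g$, then*
$$J(f)\le\sum_i x_i(g)\,t_i\,\hat\varphi_i(y_i(g)).$$

*Proof.* The equilibrium condition gives $\sum_{i,j}(\ell_i(f_i)+\tau_i^j)(g_i^j-f_i^j)\ge0$, and banned pairs contribute nothing. Hence
$$J(f)\le\sum_i x_i(g)\,t_i\big[\varphi_i(y_i(f))+k_i\big(y_i(g)-y_i(f)\big)\big].$$
The bracket is at most $\hat\varphi_i(y_i(g))$. ∎

We can now state the classification. An *instance* on a network consists of any number of types with their OD pairs and demands, together with positive $a_i^j$ and $t_i$ and a shape for each road.

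**Theorem 3.** *Fix a network and a nonempty family $\Phi$ of unbounded shapes, each twice continuously differentiable with positive derivative on $(0,\infty)$. Fixed tolls are optimal in every instance with shapes from $\Phi$ if and only if at least one of the following holds.*

(i) *Every OD pair has only one route.*

(ii) *Every $\varphi\in\Phi$ is concave.*

(iii) *The network is a corridor, and $1/\varphi$ is convex on $(0,\infty)$ for every $\varphi\in\Phi$.*

*If none holds, then some instance with four types and one OD pair has $V>J^*$.*

*Proof of sufficiency.* In case (i) there is only one routing. In case (ii), apply Lemma 1 with $g$ optimal and $\hat\varphi_i$ the tangent at $y_i(g)$. In case (iii), apply Theorem 2 with $c=0$ to an optimal routing of each bundle, and enforce the result by (1). ∎

Necessity is proved in Section IV. The convexity condition in (iii) reads $\varphi\varphi''\le2(\varphi')^2$. It holds for every log-concave shape, including $y^\sigma$, $(1+y)^\sigma$ and $e^y$. It fails at small loads for the BPR shape with $\sigma>1$. The next theorem limits what can then be lost.

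**Theorem 4.** *Consider any instance on a corridor.*

(a) *For all shapes satisfying Assumption 1, $V\le J^*(3/2)$.*

(b) *Suppose $\sigma>1$ and $\varphi_i(\lambda y)\le\lambda^\sigma\varphi_i(y)$ for all $i$, $y\ge0$ and $\lambda\ge1$. This includes polynomials of degree at most $\sigma$ with nonnegative coefficients. Then*
$$V\le\Big(1+\frac{\sigma}{2\ln\sigma}\Big)J^* .$$
*For $\sigma=4$, moreover, $V\le1.7\,J^*$.*

*Proof.* It suffices to treat one bundle and, by Theorem 1, to find an acyclic routing of the stated cost. Let $g$ be optimal for $3/2$ times the demand in part (a), and for the actual demand in part (b). Freeze its latencies $b_i=\ell_i(g_i)$, and call $B(f)=\sum_ib_ix_i(f)$ the *frozen cost* of $f$.

*Making the cycles disjoint.* Among routings with the same demands and loads as $g$ and frozen cost at most $J(g)$, choose $h$ with the fewest edges. No nonzero shift of $h$ preserves all loads. If one did, we could choose its sign so that $B$ does not increase, and follow it.

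Preserving demands and loads imposes one linear equation for each node of $G(h)$. So no component has more edges than nodes, and each component contains at most one cycle. Distinct cycles thus share no road or type. We break each of them separately, changing only the flows on its edges.

*(a)* We break each cycle so that the loads of its roads and the frozen cost of its edges grow by a factor of at most $3/2$.

Let $i$ be a road of the cycle with the smallest $b_i$, and let $j,k$ be its neighbors on the cycle. Let $D_j$ be the total flow of $j$ on its two cycle edges, and $\theta_j$ the fraction of this flow on road $i$. Put $T_j=a_i^jD_j$. Define $D_k,\theta_k,T_k$ likewise, naming the types so that $T_j\le T_k$.

If $\theta_j\le1/3$ or $\theta_k\le1/3$, move that type's flow from road $i$ to its other cycle edge. The cycle breaks, and no flow grows by more than a factor of $3/2$.

Otherwise, move all of $D_j$ to road $i$, which breaks the cycle. Also multiply the flow of $k$ on its other cycle edge by $3/2$, taking the extra flow from road $i$. This leaves $(3\theta_k-1)D_k/2>0$ of type $k$ on road $i$. The two types now contribute to its load
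$$T_j+\frac{3\theta_k-1}{2}T_k\ \le\ \frac12T_j+\frac32\theta_kT_k\ \le\ \frac32(\theta_jT_j+\theta_kT_k).$$
The frozen cost of type $j$ does not increase, by the choice of $i$. Every flow other than that of $j$ on $i$ grows by a factor of at most $3/2$. So both requirements hold.

After breaking all cycles, multiply the routing by $2/3$. The result $f$ is acyclic and meets the actual demand. It has $y_i(f)\le y_i(g)$ for all $i$, and $B(f)\le J(g)$. Thus $J(f)\le B(f)\le J^*(3/2)$.

*(b)* Fix $\pi>0$. Consider a cycle with road set $R$, and let $B_R=\sum_{i\in R}b_ix_i(h)$. The map from shifts on this cycle to load changes on $R$ is injective. Both spaces have dimension $|R|$, so it is bijective. Hence there are real numbers $p_i$ such that every shift $d$ on the cycle satisfies
$$B(d)=-\sum_{i\in R}p_i\,\frac{y_i(d)}{y_i(h)} .$$

Suppose $\sum_{i\in R}p_i\le\pi B_R$. Since $|R|\ge2$, some $k\in R$ has $p_k\le\pi B_R/2$. Follow the shift that lowers $y_k$ and preserves all other loads. The load $y_k$ falls by some fraction $\rho\le1$, and no latency rises. The new social cost on $R$ is at most
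$$B_R+\rho p_k\le(1+\pi/2)B_R .$$

Suppose instead that $\sum_{i\in R}p_i>\pi B_R$. Follow the shift that raises all loads on $R$ in proportion, say by a final factor $1+\rho$. Latencies grow by a factor of at most $(1+\rho)^\sigma$, while the frozen cost on $R$ falls to at most $(1-\pi\rho)B_R$.

Summing over the cycles and the unchanged roads gives
$$\frac V{J^*}\le\max\Big\{1+\frac\pi2,\ \max_{0\le\rho\le1/\pi}(1+\rho)^\sigma(1-\pi\rho)\Big\}.\tag{3}$$
For $\pi=\sigma/\ln\sigma$, the second term is at most $\max_{z\in\mathbb R}e^z(1-z/\ln\sigma)=\sigma/(e\ln\sigma)$, which is below the first. For $\sigma=4$, take $\pi=7/5$. The inner maximum is then at $\rho=13/35$ and equals $\frac{12}{25}\left(\frac{48}{35}\right)^4<1.7$. ∎

Outside corridors, the loss can still be bounded without reference to the weights.

**Theorem 5.** *On a network of width at most $w$, we have $V\le J^*(w)$. If all shapes are polynomials of degree at most $\sigma$ with nonnegative coefficients, then also $V\le4(2w)^{\sigma-1}J^*$.*

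*Proof.* Let $h$ be optimal for $w$ times the demand. The roads with $h_i^j<\bar f^j$ cannot meet every route of type $j$, since a minimal cut among them would carry less than $w\bar f^j$. So $j$ has a route along which $h_i^j\ge\bar f^j$. Ban it from all other roads. The only remaining routing has $f_i^j\le h_i^j$ everywhere, which proves the first claim.

Now let $h$ be optimal for the actual demand. Ban type $j$ from road $i$ when $h_i^j<\bar f^j/(2w)$. In $h$, the unbanned roads of each minimal cut for $j$ carry at least $\bar f^j/2$ of that type. By the max-flow min-cut theorem, some routing $g$ respects the bans and has $g_i^j\le2h_i^j$.

Every routing that respects the bans has $y_i\le2w\,y_i(h)$. On each road used by $g$, let $\hat\varphi_i$ be the chord of $\varphi_i$ over $[0,2w\,y_i(h)]$. It lies above $\varphi_i$ on that interval, and
$$\hat\varphi_i(y_i(g))\le\varphi_i(0)+\frac{\varphi_i(2w\,y_i(h))-\varphi_i(0)}{w}\le2(2w)^{\sigma-1}\varphi_i(y_i(h)).$$
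Lemma 1 and $x_i(g)\le2x_i(h)$ complete the proof. ∎

## IV. NECESSITY OF THE CONDITIONS

This section completes the proof of Theorem 3 and gives the examples that match Theorems 4 and 5. By Theorem 1(a), it is enough to show in each case that all acyclic routings are expensive.

**Reduction to two routes.** Suppose that (i)–(iii) all fail. Then one of the following holds.

- The network is not a corridor, and some $\varphi\in\Phi$ is not concave.
- Some OD pair has two routes, and some $\varphi\in\Phi$ has $1/\varphi$ not convex.

Give every road this shape $\varphi$.

In the first case, take routes $P,Q$ of one OD pair with different node sequences. Follow $Q$ from the last node of their common initial sequence until it next meets $P$. This detour together with $P$ forms a subnetwork $H$ with exactly two routes. They differ in two disjoint *branches*, and one branch has at least two roads. In the second case, use the same construction or add a parallel road to a route. There the branches may be single roads.

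Below we select at least one road on each branch, with $t_i>0$, and choose a load $y_0>0$. For now we allow zero coefficients, and give the other roads of $H$ unit weights and $t_i=0$. Types 1 and 2 have demand $2\eta$ each. Types 3 and 4 have demand $1-2\eta$ each, and for now are confined to the first and second route respectively.

For $j=1,2$, let $\eta+s_j$ be the flow of type $j$ on the first route. Put $X=s_1+s_2$, so that the branches have volumes $1+X$ and $1-X$. For small $\eta$, we can choose positive weights for types 3 and 4 so that every selected road has load $y_0$ at $s=0$.

In both constructions the cost $J(s)$ will not depend on $\eta$ and will have a strict local minimum at $s=0$. An acyclic routing has $|s_1|=\eta$ or $|s_2|=\eta$. So for small $\eta$, every acyclic routing that obeys the confinements and stays in $H$ costs more than $J(0)$.

To remove these restrictions, give types 3 and 4 weight $K$ on the selected roads of the opposite branch. Give the roads outside $H$ unit weights and $t_i=K$. The resulting cost $J_K(f)$ is continuous in $f$ and nondecreasing in $K$. It is unchanged for routings that obey the restrictions, and it tends to infinity for all others because $\varphi$ is unbounded.

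Suppose that for every integer $K$ some acyclic routing had $J_K\le J(0)$. A limit point of these routings would be acyclic and would satisfy $J_K\le J(0)$ for every $K$. It would then obey the restrictions, a contradiction. So for some $K$, the minimum cost of an acyclic routing exceeds $J(0)$.

Finally, replace the zero coefficients by small positive ones. The change in cost is uniformly small, so the strict gap remains and $V>J^*$. It remains to give the two constructions.

**Roads in series.** In the first case, choose $y_0$ with $\varphi''(y_0)>0$. Write $p,q,r$ for the values of $\varphi,\varphi',\varphi''$ at $y_0$.

Select two roads with $t_i=1$ on the first branch, taken to be one with at least two roads. Types 1 and 2 have weights $(1,0)$ on one of them and $(0,1)$ on the other. On the second branch select one road, with $t_i=(2p+q)/p$ and weights $(0,0)$. Then
$$\begin{aligned}J(s)&=(1+X)\big(\varphi(y_0+s_1)+\varphi(y_0+s_2)\big)+(1-X)(2p+q)\\&=J(0)+qX^2+\tfrac r2(s_1^2+s_2^2)+o(\|s\|^2).\end{aligned}$$
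Thus $s=0$ is a strict local minimum.

**Nonconvex speed.** In the second case, choose $y_0$ with $pr>2q^2$, in the same notation. Choose $t\in(0,1)$ with $(1-t)pr>2q^2$, and put $\gamma=(1-t)p/q$.

Select road 1 on the first branch and road 2 on the second, with $t_1=t$ and $t_2=1$. For $j=1,2$, let $a_2^j=j$ and $a_1^j=(j+\gamma)/t$. Put $Y=s_1+2s_2$ and $U=(Y+\gamma X)/t$. The linear map $s\mapsto(U,Y)$ is invertible, and
$$J(s)=(1+X)\,t\,\varphi(y_0+U)+(1-X)\,\varphi(y_0-Y).$$
The linear term is $(t-1)pX+q\gamma X=0$. Using $X=(tU-Y)/\gamma$, the quadratic term is
$$qX(tU+Y)+\frac r2(tU^2+Y^2)=\Big(\frac{rt}2+\frac{qt^2}\gamma\Big)U^2+\Big(\frac r2-\frac q\gamma\Big)Y^2 .$$
Both coefficients are positive, the second by the choice of $t$. So $s=0$ is again a strict local minimum, and Theorem 3 is proved. ∎

**Sharpness on corridors.** One family with two roads and two types matches both parts of Theorem 4. For an integer $\sigma\ge2$, take demands $\bar f^1=1$ and $\bar f^2=1/\sigma$, and latencies
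$$\ell_1=(f_1^1+\sigma f_1^2)^\sigma,\qquad \ell_2=1+\sigma\,(\sigma^{-2}f_2^1+\sigma f_2^2)^\sigma.\tag{4}$$
In an acyclic routing, some type uses only one road.

- If either type uses only road 1, both latencies are at least $1$.
- If type 1 uses only road 2, its latency is at least $1$.
- If type 2 uses only road 2, its latency is at least $\sigma$.

In every case $J\ge1$, so $V\ge1$.

Now multiply the demands by $\alpha$. Send a fraction $u$ of type 1 to road 2, and a fraction $u'$ of type 2 to road 1. The loads are
$$y_1=\alpha(1-u+u'),\qquad y_2=\alpha(1-u'+u\sigma^{-2}).$$

For fixed $\alpha<3/2$, take $u=2/3$ and $u'=1/3$. As $\sigma\to\infty$, both loads tend to $2\alpha/3<1$, and the cost tends to $2\alpha/3$. So $V>J^*(\alpha)$ for large $\sigma$, and the factor $3/2$ cannot be lowered.

For $\alpha=1$ and large $\sigma$, let $\theta=(\ln\sigma+\ln\ln\sigma)/\sigma$, and take $u=2\theta$ and $u'=\theta$. Both loads are at most $1-\theta+\sigma^{-2}$, so their $\sigma$th powers are at most $2/(\sigma\ln\sigma)$. Therefore
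$$J^*\le\frac4{\sigma\ln\sigma}+\Big(2\theta+\frac1\sigma\Big)\Big(1+\frac2{\ln\sigma}\Big)=(2+o(1))\frac{\ln\sigma}\sigma .$$
Together with Theorem 4(b), this shows that the worst value of $V/J^*$ on corridors, for polynomials of degree at most $\sigma$ with nonnegative coefficients, is $(1+o(1))\,\sigma/(2\ln\sigma)$.

**Sharpness on general networks.** For $w\ge2$, join one OD pair by $w$ internally disjoint routes of $w$ roads each. This network has width $w$. Take $w$ types of unit demand, and give every road latency $y^\sigma$. On the $j$th road of each route, type $j$ has weight $1$ and the other types have a small weight $\eta$. Splitting every type evenly gives
$$J^*(\alpha)\le\alpha w^2(\alpha/w+\alpha\eta)^\sigma.$$

An acyclic routing has at most $2w-1$ edges. So some type uses a single route, and $V\ge1$. For any $\alpha<w$, small $\eta$ and large $\sigma$ give $J^*(\alpha)<1$. The factor $w$ in Theorem 5 is therefore exact.

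Next fix $\sigma$. An edge of $G(f)$ with flow $z$ contributes at least $z^{\sigma+1}$ to the cost, and these flows sum to $w$. Jensen's inequality gives $V\ge w2^{-\sigma}$. Letting $\eta\to0$ shows that the supremum of $V/J^*$ is at least $2^{-\sigma}w^{\sigma-1}$. This matches Theorem 5 up to a factor depending only on $\sigma$.

## V. NUMERICAL EXAMPLE

To illustrate Theorem 2 and the tolls (1), take two types of unit demand and two quartic BPR lanes:
$$\ell_1=1+\Big(\frac{f_1^1+3f_1^2}2\Big)^4,\qquad\ell_2=1+\Big(\frac{3f_2^1+5f_2^2}4\Big)^4 .$$
The even split $g$ is a cyclic untolled equilibrium of cost $4$. With $c=1$, the separating vectors are the gradients $v_1=(3,7)$ and $v_2=(4,6)$.

Move $1/2$ unit of type 1 to lane 1, and $3/14$ unit of type 2 to lane 2. This keeps $v_1\cdot f_1=5$ and lowers $v_2\cdot f_2$ from $5$ to $30/7$. The new routing is acyclic and has cost about $3.41$. The tolls (1), shown rounded below, make it the only equilibrium.

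| Lane | $g^1$ | $g^2$ | $\ell(g)$ | $f^1$ | $f^2$ | $\ell(f)$ | $\tau^1$ | $\tau^2$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 1/2 | 1/2 | 2 | 1 | 2/7 | 1.743 | 0 | 0 |
| 2 | 1/2 | 1/2 | 2 | 0 | 5/7 | 1.636 | $0.108+\varepsilon$ | 0.108 |

Started from an optimal routing, the same procedure gives optimal tolls.

In contrast, take (4) with $\sigma=8$, where the free-flow times differ. The routing with $u=2/3$ and $u'=1/2$ costs less than $0.85$. Yet every choice of fixed tolls has an equilibrium of cost at least $1$.

## VI. CONCLUSION

For smooth unbounded shapes and networks with a choice of route, fixed tolls are optimal for all headways in exactly two settings: concave latencies, and corridors with convex speed. In other settings their loss is bounded in terms of the network and the latency shape alone, however much the vehicles differ.

As in [1] and [2], the tolls are built from an optimal routing, and we have not addressed how to compute one. Two quantitative questions remain open: the exact worst-case ratio on corridors at a fixed degree such as four, and the exact demand factor of a given network that is not a corridor.
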